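\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Local Linear Convergence of SVRG\\
for Semidefinite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank factorization removes the cone constraint from a finite-sum
semidefinite problem at the price of convexity. For the factored problem, Zeng,
Zha, Ma and Yao (2021) proposed a stochastic variance reduced gradient (SVRG)
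method that restarts from the last inner iterate. Their main theorem asserts
local linear convergence in expectation to the orbit of a minimizer. In this
paper, we derive their rate from a single elementary descent lemma. The step
sizes, batch sizes and contraction factors are unchanged, the initial ball is
larger, and no bound on the condition number is needed. The statement itself
requires a correction. Its original proof uses two premises that are not among
its hypotheses: the gradient vanishes at the minimizer, and the iterates never
leave the ball. We show by $2\times2$ examples that it is false if either
premise is omitted. We therefore prove the rate on the event that the iterates
stay in the ball, and we read off a bound on the probability of leaving from the
same recursion. For short inner loops the iterates cannot leave, and the
original inequality holds verbatim.
\end{abstract}

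\section{Introduction}

Matrix sensing, phase retrieval and ordinal embedding all lead to problems of
the form
\begin{equation}\label{eq:problem}
\min_{X\succeq0}\ f(X)=\frac1n\sum_{i=1}^n f_i(X),
\end{equation}
in which the $f_i$ are smooth convex functions of a symmetric $p\times p$ matrix
and a minimizer $X^*$ has small rank $r$. Following \citet{BM03}, one writes
$X=UU^T$ with $U\in\mathbb{R}^{p\times r}$ and optimizes over $U$. The new
objective is nonconvex and is invariant under $U\mapsto UR$ for orthogonal $R$.
Progress is therefore measured by the distance to an orbit of minimizers, and
one speaks of \emph{submanifold convergence}. Local results of this kind were
given by \citet{BKS16} for gradient descent and by \citet{ZMY19} for stochastic
gradient descent.

The SVRG method of \citet{JZ13} restarts each inner loop either from the last
iterate (Option~I) or from a random one (Option~II). \citet{TMDQ16} analyzed
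Option~I for strongly convex objectives. For factored problems, \citet{ZWG17}
and \citet{WZG17} treated Option~II, and \citet{ZMY18} treated Option~I in the
Euclidean distance. \citet{ZZMY21} then introduced an Option~I method called
SVRG-SDP. Their main result, Theorem~1 of that paper, asserts its local linear
submanifold convergence.

The only proof of this result that we know is the original one. It uses seven
lemmas, four of them taken from earlier papers. Most of the effort goes into
the projection $\mathcal{P}_U\nabla f(X)$ of the gradient onto the column space
of $U$. In particular, an auxiliary projected gradient step has to be positive
semidefinite, and this is where an upper bound on the condition number enters.

In this paper, we give a proof that never projects the gradient. Our key
observation is that the classical cocoercivity inequality remains valid on the
boundary of the semidefinite cone, so it controls the whole of
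$\|\nabla f(X)\|_F^2$. This one term absorbs both the error due to the
factorization and the squared step length. What remains is a linear scalar
recursion.

\paragraph{What is and is not proved.}
Theorem~1 of \citet{ZZMY21} is false as printed
(Proposition~\ref{prop:counter}), so we cannot prove it in that form. Their
Appendix~A takes $\nabla f(X^*)=0$ to follow from the rank of $X^*$, and their
Section~4 supposes that all iterates lie in the initial ball. Neither follows
from the hypotheses. Under these two premises, Theorem~\ref{thm:main}(a) gives
their conclusion over their whole range of parameters. We also weaken the first
premise and quantify the second; see Table~\ref{tab:compare}. We do not discuss
their initialization scheme or their adaptive step sizes.

\begin{table}[t]
\centering\small
\caption{The two analyses, in the notation of Section~\ref{sec:theory}. The step
sizes, batch sizes and contraction factors are the same in both.}
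\label{tab:compare}
\medskip
\begin{tabular}{lll}
\toprule
 & \citet{ZZMY21} & This paper\\
\midrule
Lemmas used & seven, four of them quoted & one, and cocoercivity; both proved\\
Initial error & $<\frac89\gamma_0\sigma$ & $\le\gamma_0\sigma$\\
Condition number & $1<\kappa\le64(\sqrt2-1)$ & unrestricted\\
Gradient at $X^*$ & taken to be zero & zero, or $\eta_k\|\nabla f(X^*)\|_2\le1/13$\\
Iterates in the ball & supposed in the proof & exit probability bounded\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Sources of the ideas.}
The individual tools are known. Cocoercivity is due to \citet{BH77}, and its
version on open convex sets to \citet{PV19}; see also \citet{WW22}.
\citet{TMDQ16} combined it with a distance recursion to analyze Option~I in the
convex case. The first step of our lemma is a local form of Lemma~5.4 of
\citet{Tu16}. The second is a regularity condition in the sense of
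\citet{CLS15}. It starts from the splitting of the inner product used by
\citet{BKS16}, and it works with the unprojected gradient as \citet{PKCS16} do
for rectangular matrices, where there is no cone constraint. The variance
estimate and the shift by half the snapshot error follow \citet{ZZMY21}.
Stopping at the first exit from a basin was used for phase retrieval by
\citet{TV17} and \citet{JG17}. Our first counterexample uses the blow-up along
rare paths found by \citet{HJK11} for the Euler scheme; see \citet{DOR15} for a
related warning about quartic objectives.

Section~\ref{sec:algorithm} recalls the method, Section~\ref{sec:theory} states
the results, and Section~\ref{sec:proof} proves the main theorem.
Section~\ref{sec:conclusion} concludes. Appendix~A proves cocoercivity.
Appendices~B and~C prove two complementary propositions on which the main
theorem does not depend.

We write $\ip XY=\operatorname{tr}(X^TY)$, and $\|\cdot\|_F$, $\|\cdot\|_2$ and
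$\sigma_r(\cdot)$ for the Frobenius norm, the spectral norm and the $r$-th
largest singular value. The positive semidefinite cone is $\mathbb{S}^p_+$.
Gradients are taken in the space of symmetric matrices.

\section{The SVRG Scheme for SDP}\label{sec:algorithm}

SVRG-SDP takes a loop length $m\ge1$, a batch size $b$, a deterministic sequence
of step sizes $\eta_k>0$, and a point $\tilde U^0\in\mathbb{R}^{p\times r}$. Put
$\tilde X^k=\tilde U^k(\tilde U^k)^T$ and $X^t=U^t(U^t)^T$. Outer iteration $k$
starts at $U^0=\tilde U^k$. For $t=0,\dots,m-1$, it draws a uniform $b$-element
subset $\cI_t$ of $\{1,\dots,n\}$, independently of the past, and sets
\begin{equation}\label{eq:update}
v^t=\frac1b\sum_{i\in\cI_t}\bigl(\nabla f_i(X^t)-\nabla f_i(\tilde X^k)\bigr)
+\nabla f(\tilde X^k),\qquad U^{t+1}=U^t-\eta_kv^tU^t.
\end{equation}
Its output is $\tilde U^{k+1}=U^m$.

\section{Convergence Theory}\label{sec:theory}

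We first fix the setting, then state the main theorem, and finally explain why
it differs from the printed version.

\subsection{Assumptions and Error Metric}

\begin{assumption}\label{ass}
The function $f$ is convex on $\mathbb{S}^p_+$, and there are $L\ge\mu>0$ such
that
\begin{enumerate}
\item[(a)] $\|\nabla f_i(X)-\nabla f_i(Y)\|_F\le L\|X-Y\|_F$ for all $i$ and all
$X,Y\in\mathbb{S}^p_+$;
\item[(b)] $f(Y)\ge f(X)+\ip{\nabla f(X)}{Y-X}+\frac\mu2\|Y-X\|_F^2$ for all
$X,Y\in\mathbb{S}^p_+$ of rank $r$.
\end{enumerate}
\end{assumption}

These are the assumptions of \citet{ZZMY21}, for whom convexity is part of the
formulation \eqref{eq:problem}. For $X,Y\in\mathbb{S}^p_+$ of rank $r$ they give
\begin{equation}\label{eq:two}
\ip{\nabla f(X)-\nabla f(Y)}{X-Y}\ \ge\
\max\Bigl\{\frac1L\|\nabla f(X)-\nabla f(Y)\|_F^2,\ \ \mu\|X-Y\|_F^2\Bigr\}.
\end{equation}
The first bound is cocoercivity (Appendix~A). For the second, exchange $X$ and
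$Y$ in (b) and add.

Let $X^*=U^*(U^*)^T$ be a minimizer of rank $r$, with
$U^*\in\mathbb{R}^{p\times r}$. Set $\sigma=\sigma_r(X^*)$, $\kappa=L/\mu$ and
$\gamma_0=(\sqrt2-1)/\kappa$. The error and the ball around the orbit of $U^*$
are
\[
\cE(U)=\min_{R^TR=I_r}\|U-U^*R\|_F^2,\qquad
\cN=\{U:\cE(U)\le\gamma_0\sigma\}.
\]

\subsection{Local Linear Submanifold Convergence}

We use the constants of \citet{ZZMY21}. With the abbreviations
$\lambda=L\gamma_0\sigma$ and $w=(2+\sqrt{\gamma_0})\|X^*\|_2^{1/2}$, they read
\[
B=\max_{U\in\cN}\|UU^T\|_F,\qquad
\eta_{\max}=\frac{\lambda}{54L^2w^2B},\qquad
\alpha_k=\frac{2\eta_k\lambda}{27},\qquad
\rho_k=\frac{1+(1-\alpha_k)^m}{2},
\]
and the admissible parameters are
\begin{equation}\label{eq:params}
1\le b\le\min\bigl\{n,\ 54(\sqrt2+1)\kappa\|X^*\|_2/\sigma\bigr\},\qquad
0<\eta_k\le b\eta_{\max}.
\end{equation}
Multiplying out gives $\eta_kLB\le(2+\sqrt{\gamma_0})^{-2}\le\frac14$. Since
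$B\ge\sigma$, both $\alpha_k$ and $\rho_k$ lie in $(0,1)$. Let $A_k$ be the
event that all iterates, inner ones included, up to and including $\tilde U^k$
lie in $\cN$.

\begin{theorem}[Local linear submanifold convergence]\label{thm:main}
Let Assumption~\ref{ass} and \eqref{eq:params} hold, and let $\nabla f(X^*)=0$,
$m\ge1$ and $\tilde U^0\in\cN$.
\begin{enumerate}
\item[(a)] For every $k\ge1$,
\begin{equation}\label{eq:rate}
\E\bigl[\cE(\tilde U^k)\mathbf{1}_{A_k}\bigr]\le
\Bigl(\prod_{j=0}^{k-1}\rho_j\Bigr)\cE(\tilde U^0).
\end{equation}
In particular, if the iterates stay in $\cN$ almost surely, then
\begin{equation}\label{eq:printed}
\E\bigl[\cE(\tilde U^k)\bigr]\le
\Bigl(\prod_{j=0}^{k-1}\rho_j\Bigr)\cE(\tilde U^0).
\end{equation}
\item[(b)] The probability that some iterate leaves $\cN$ is at most
$(1+m\sup_k\alpha_k)\,\cE(\tilde U^0)/(\gamma_0\sigma)$.
\end{enumerate}
\end{theorem}

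For example, take a constant step size, so that $\alpha_k=\alpha$, and
$m=\lceil1/\alpha\rceil$. Then $\rho_k<0.69$, so by (a) the series
$\sum_k0.7^{-k}\cE(\tilde U^k)\mathbf{1}_{A_k}$ has finite mean. By (b),
$\cE(\tilde U^k)=o(0.7^k)$ with probability at least
$1-3\cE(\tilde U^0)/(\gamma_0\sigma)$. This conclusion assumes nothing about the
trajectory. Remark~\ref{rem:gradient} extends the theorem to
$\eta_k\|\nabla f(X^*)\|_2\le1/13$.

\subsection{The Two Premises}

Theorem~1 of \citet{ZZMY21} claims \eqref{eq:printed} for every $m\ge1$, assuming
only Assumption~\ref{ass} with convex $f_i$, condition \eqref{eq:params},
$1<\kappa\le64(\sqrt2-1)$ and $0<\cE(\tilde U^0)<\frac89\gamma_0\sigma$. When the
gradient vanishes at $X^*$ and the inner loop is short, the claim is correct.

\begin{proposition}[Confinement]\label{prop:confine}
In the setting of Theorem~\ref{thm:main}, suppose that $b=n$, or that
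$(m-1)\eta_k\le\eta_{\max}/4$ for all $k$. Then every sample path stays in
$\cN$, and \eqref{eq:printed} holds.
\end{proposition}

In general, neither premise can be dropped.

\begin{proposition}[Counterexamples]\label{prop:counter}
Let $p=n=2$, $r=b=1$, $X^*=\operatorname{diag}(1,0)$, $s\ge0$, and
\[
f_1(X)=sX_{22},\qquad f_2(X)=\|X-X^*\|_F^2+sX_{22}.
\]
Then $X^*$ solves \eqref{eq:problem}, and Assumption~\ref{ass} holds with $L=2$
and $\mu=1$. Fix any step size $\eta\in(0,\eta_{\max}]$; this range does not
depend on $s$ or $m$.
\begin{enumerate}
\item[(a)] Let $s=0$, so that $\nabla f(X^*)=0$, and let
$\tilde U^0=(u_0,0)^T\in\cN$ with $0<u_0<1$. Then
$\E[\cE(\tilde U^1)]\to\infty$ and $\Prob(A_1)\to0$ as $m\to\infty$.
\item[(b)] Let $\eta\|\nabla f(X^*)\|_2=\eta s\ge2$, $m=1$ and
$\tilde U^0=(1,\epsilon)^T$. For all small $\epsilon>0$, we have
$\tilde U^1\in\cN$ and $\cE(\tilde U^1)>\cE(\tilde U^0)$.
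\end{enumerate}
\end{proposition}

Both examples can start arbitrarily close to the solution, so they satisfy all
the printed hypotheses. By (a), the indicator in \eqref{eq:rate} cannot be
removed, and any nontrivial bound on the exit probability must depend on $m$. By
(b), the condition $\eta_k\|\nabla f(X^*)\|_2\le1/13$ cannot be relaxed by more
than a constant factor.

The original argument has one further gap. The last lemma of its Appendix~A
asserts $(I-\mathcal{P}_U)X^*=0$ near the solution, which fails for
$U=(1,\epsilon)^T$ above. The proof below needs no substitute for this identity.

\section{Descent Lemma and Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The theorem follows from one estimate for a single inner step.

\begin{lemma}[Descent lemma]\label{lem:descent}
In the setting of Theorem~\ref{thm:main}, if $U^t,\tilde U^k\in\cN$, then
\[
\E_{\cI_t}\bigl[\cE(U^{t+1})\bigr]\le
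(1-\alpha_k)\,\cE(U^t)+\frac{\alpha_k}{2}\,\cE(\tilde U^k).
\]
\end{lemma}

\begin{proof}
Drop the indices $t$ and $k$. Let $V=U^*R$ be a point of the orbit nearest to
$U$, and put
\[
D=U-V,\qquad W=U+V,\qquad \Delta=X-X^*=\tfrac12(WD^T+DW^T),\qquad
e=\|D\|_F^2=\cE(U).
\]

\emph{Step 1: comparing $\Delta$ with $D$.} For every skew-symmetric $K$, the
function $\theta\mapsto\ip{U}{V\exp(\theta K)}$ is maximal at $0$. Hence $V^TU$
is symmetric, and so is $W^TD=U^TU-V^TV$. Thus
$\ip{WD^T}{DW^T}=\operatorname{tr}\bigl((W^TD)^2\bigr)\ge0$, which gives
$\frac12\|WD^T\|_F^2\le\|\Delta\|_F^2\le\|WD^T\|_F^2$. Since
$\|D\|_2\le\sqrt{\gamma_0\sigma}\le\frac23\sqrt\sigma$, the matrix $U$ has rank
$r$, and the singular values of $W=2V+D$ lie in $[\frac43\sqrt\sigma,w]$.
Therefore
\begin{equation}\label{eq:compare}
\tfrac89\sigma e\le\|\Delta\|_F^2\le w^2e.
\end{equation}

\emph{Step 2: the mean step.} Let $G=\nabla f(X)$. Since $G$ is symmetric and
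$2U=W+D$,
\[
2\ip{GU}{D}-\eta\|GU\|_F^2=\ip{G}{\Delta}+\ip{G}{DD^T}-\eta\|GU\|_F^2.
\]
We bound the three terms by \eqref{eq:two} with $Y=X^*$, by Young's inequality,
and by $\eta\|U\|_2^2\le\eta B\le\frac1{4L}$, respectively:
\begin{align*}
\ip{G}{\Delta}&\ge\tfrac{5}{8L}\|G\|_F^2+\tfrac38\mu\|\Delta\|_F^2,\\
\ip{G}{DD^T}\ge-\|G\|_F\,e&\ge-\tfrac{3}{8L}\|G\|_F^2-\tfrac23Le^2,\\
-\eta\|GU\|_F^2&\ge-\tfrac{2}{8L}\|G\|_F^2.
\end{align*}
The multiples of $\|G\|_F^2$ cancel. We have $Le\le\lambda$ because $U\in\cN$.
Also $\mu\sigma=(\sqrt2+1)\lambda\ge\frac{12}5\lambda$, so \eqref{eq:compare}
gives $\mu\|\Delta\|_F^2\ge\frac{32}{15}\lambda e$. The sum is thus at least
$(\frac45-\frac23)\lambda e\ge\frac19\lambda e$, that is,
\begin{equation}\label{eq:mean}
\|D-\eta\nabla f(X)U\|_F^2\le\bigl(1-\tfrac19\eta\lambda\bigr)e
=\bigl(1-\tfrac32\alpha\bigr)e.
\end{equation}

\emph{Step 3: the noise.} The estimator $v$ has mean $\nabla f(X)$. An average of
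$b$ draws without replacement has variance at most $1/b$ times the second moment
of one draw. Using Assumption~\ref{ass}(a), then \eqref{eq:compare} at both $U$
and $\tilde U$, and then $\eta\le b\eta_{\max}$, we get
\[
\eta^2\,\E_{\cI}\|(v-\nabla f(X))U\|_F^2
\le\frac{\eta^2L^2B}{b}\|X-\tilde X\|_F^2
\le\frac{2\eta^2L^2w^2B}{b}\bigl(e+\cE(\tilde U)\bigr)
\le\frac\alpha2\bigl(e+\cE(\tilde U)\bigr).
\]
Finally, $\cE(U^{t+1})\le\|D-\eta vU\|_F^2$. The mean of the right-hand side is
this variance plus the left-hand side of \eqref{eq:mean}, which proves the
lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an outer iteration $k$. Let $A^t$ be the event that all iterates up to and
including $U^t$ lie in $\cN$, so that
$A_k=A^0\supseteq\dots\supseteq A^m=A_{k+1}$. Put
\[
y_t=\E\bigl[\cE(U^t)\mathbf{1}_{A^t}\bigr],\qquad z_t=y_t-\tfrac12y_0,\qquad
q_t=\Prob(A^t\setminus A^{t+1}).
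\]
The event $A^t$ is determined before $\cI_t$ is drawn, and
$\cE(U^{t+1})>\gamma_0\sigma$ on $A^t\setminus A^{t+1}$. Integrating
Lemma~\ref{lem:descent} over $A^t$ therefore gives
$y_{t+1}+\gamma_0\sigma q_t\le(1-\alpha_k)y_t+\frac12\alpha_ky_0$, that is,
\begin{equation}\label{eq:recursion}
z_{t+1}+\gamma_0\sigma q_t\le(1-\alpha_k)z_t.
\end{equation}

(a) Discarding $q_t\ge0$ gives $z_m\le(1-\alpha_k)^mz_0$, which says
$y_m\le\rho_ky_0$. The $y_m$ of one outer iteration is the $y_0$ of the next, so
\eqref{eq:rate} follows.

(b) We have $-z_t\le y_0-y_m$ for every $t$. If $z_t\ge0$, this holds because
$y_m\le y_0$. If $z_t<0$, then $z_m<0$ by \eqref{eq:recursion}, so
$y_0-y_m>\frac12y_0\ge-z_t$. Summing \eqref{eq:recursion} over $t$ now gives
\[
\gamma_0\sigma\,\Prob(A_k\setminus A_{k+1})
\le z_0-z_m-\alpha_k\sum_{t=0}^{m-1}z_t\le(1+m\alpha_k)(y_0-y_m).
\]
The nonnegative differences $y_0-y_m$ telescope over $k$ to at most
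$\cE(\tilde U^0)$.
\end{proof}

\begin{remark}[Nonzero gradient at the minimizer]\label{rem:gradient}
Theorem~\ref{thm:main} remains true if $S=\nabla f(X^*)$ only satisfies
$\eta_k\|S\|_2\le1/13$ for all $k$. Only Step~2 changes. Optimality over the cone
gives $S\succeq0$ and $\ip{S}{X^*}=0$, hence $SV=0$. With $G=\nabla f(X)-S$, we
then have $\nabla f(X)U=GU+SD$, and
\[
\eta\|GU+SD\|_F^2\le\tfrac{26}{25}\eta\|GU\|_F^2+26\eta\|SD\|_F^2
\le\tfrac{0.26}{L}\|G\|_F^2+2\ip{SD}{D}.
\]
The last term cancels the contribution of $S$ to $2\ip{\nabla f(X)U}{D}$. Now
combine the two bounds in \eqref{eq:two} with weights $0.635$ and $0.365$ in
place of $\frac58$ and $\frac38$. The multiples of $\|G\|_F^2$ cancel again, and
$0.365\cdot\frac{32}{15}-\frac23=0.112>\frac19$. So \eqref{eq:mean} still holds.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The local rate of SVRG-SDP follows from the identity
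$X-X^*=\frac12(WD^T+DW^T)$, cocoercivity, and the variance of a sample mean.
Working with the full gradient removes the projection lemmas and the restriction
on the condition number. The rate cannot hold in unrestricted expectation for
every loop length. It holds for every loop length up to the first exit from the
ball, and the recursion that proves it also bounds the probability of that exit.

\appendix

\section*{Appendix A. Cocoercivity on the Cone}

The following is the Baillon--Haddad inequality. The subdivision argument is the
one used by \citet{WW22}.

\begin{lemma}
If $f$ is convex on $\mathbb{S}^p_+$ and $\nabla f$ is $L$-Lipschitz there, then
$H=\nabla f(X)-\nabla f(Y)$ satisfies $\|H\|_F^2\le L\ip{H}{X-Y}$ for all
$X,Y\in\mathbb{S}^p_+$.
\end{lemma}

\begin{proof}
First let $X,Y\succeq\epsilon I$ and $\|X-Y\|_F\le\epsilon$. Then $Z=X-H/L$ lies
in the cone, and
\[
f(Y)+\ip{\nabla f(Y)}{Z-Y}\le f(Z)\le
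f(X)+\ip{\nabla f(X)}{Z-X}+\tfrac L2\|Z-X\|_F^2.
\]
This rearranges to $\frac1{2L}\|H\|_F^2\le f(X)-f(Y)-\ip{\nabla f(Y)}{X-Y}$.
Exchanging $X$ and $Y$ and adding proves the claim for such pairs. The claim is
equivalent to $\|2H-L(X-Y)\|_F\le L\|X-Y\|_F$, which passes from the pieces of a
segment to the whole segment by the triangle inequality. So it holds for all
positive definite $X,Y$, and by continuity on $\mathbb{S}^p_+$.
\end{proof}

\section*{Appendix B. Proof of Proposition~\ref{prop:confine}}

Fix $k$ with $\tilde U^k\in\cN$, and put $\eta=\eta_k$ and
$d=\cE(\tilde U^k)^{1/2}$. It suffices to show by induction that
$\cE(U^t)\le d^2$ for all $t\le m$. Suppose this holds for $U^0,\dots,U^t$, where
$t<m$. We claim that
\begin{equation}\label{eq:noise}
\|(v^t-\nabla f(X^t))U^t\|_F\le\lambda d/18.
\end{equation}
If $b=n$, the left-hand side is zero. Otherwise $t\eta\le\eta_{\max}/4$. By
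\eqref{eq:compare}, $\|X^j-X^*\|_F\le wd$ for $j\le t$. With $\nabla f(X^*)=0$,
this gives $\|v^j\|_F\le3Lwd$, so $\|U^t-U^0\|_F\le3t\eta Lw\sqrt B\,d$. Since
$\|U\|_2\le w$ on $\cN$, we also have $\|X^t-X^0\|_F\le2w\|U^t-U^0\|_F$. Hence
\[
\|(v^t-\nabla f(X^t))U^t\|_F\le2L\sqrt B\,\|X^t-X^0\|_F
\le12\,t\eta L^2w^2B\,d\le\lambda d/18,
\]
which is \eqref{eq:noise}. By \eqref{eq:mean}, \eqref{eq:noise} and the triangle
inequality,
$\cE(U^{t+1})^{1/2}\le(1-\eta\lambda/9)^{1/2}d+\eta\lambda d/18\le d$. \qed

\section*{Appendix C. Proof of Proposition~\ref{prop:counter}}

Here $f(X)=\frac12\|X-X^*\|_F^2+sX_{22}$, and $X_{22}\ge0$ on the cone. This
gives the assertions about $X^*$, $L$ and $\mu$. Note that
$\eta\le1/(4LB)\le1/8$.

(a) Put $\delta=1-u_0^2\in(0,1)$. Every iterate has the form $(u,0)^T$, with
error $(|u|-1)^2$. In the first inner loop, \eqref{eq:update} reads
\[
u\mapsto(1+\eta\delta)u\quad\text{for index }1,\qquad
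u\mapsto\bigl(1+\eta(2-\delta)-2\eta u^2\bigr)u\quad\text{for index }2.
\]
Write $x=\eta u^2$, and choose $T$ with $\eta(1+\eta\delta)^{2T}\ge18$. Points of
$\cN$ have $|u|\ge\frac13$. From any such point, $T$ consecutive draws of
index~1 lead to $x\ge2$, hence to $|u|\ge4$, which is outside $\cN$. Splitting
the loop into blocks of length $T$ gives
$\Prob(A_1)\le(1-2^{-T})^{\lfloor m/T\rfloor}\to0$.

When $x\ge2$, index~2 multiplies $|u|$ by at least $2x-2\ge x$, so it replaces
$x$ by at least $x^3$. For $m\ge T$, consider the path that draws index~1 in the
first $T$ steps and index~2 afterwards. It has probability $2^{-m}$ and ends with
$(|u|-1)^2\ge u^2/4\ge x\ge2^{3^{m-T}}$. Therefore
$\E[\cE(\tilde U^1)]\ge2^{3^{m-T}-m}\to\infty$.

(b) For $m=1$, we have
$\tilde U^1=\tilde U^0-\eta\nabla f(\tilde X^0)\tilde U^0$. Its second coordinate
is $\bigl(1-\eta(1+\epsilon^2+s)\bigr)\epsilon$, whose absolute value exceeds
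$\epsilon$. Hence $\cE(\tilde U^1)>\epsilon^2=\cE(\tilde U^0)$. As
$\epsilon\to0$, $\tilde U^1\to(1,0)^T$, so $\tilde U^1\in\cN$ for small
$\epsilon$. \qed

\end{document}
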